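# Envy Cycle Elimination Can Fall Far Short of Envy-Free Allocations

Claude

*Autonomous unpublished manuscript*

## Abstract

The *envy cycle elimination (ECE) algorithm* allocates indivisible goods in a way that is *envy-free up to one good (EF1)*. Celine and Suksompong recently showed that its worst-case welfare improves if its choices are made with care. We show that, in the worst case, no way of making these choices can take advantage of instances in which fairness is cheap. For $n$ agents with normalized additive utilities, we construct instances in which an envy-free allocation maximizes the egalitarian welfare, yet every execution of ECE loses a factor of $\Omega(n)$. In other instances, an envy-free allocation attains a $1-o(1)$ fraction of the maximum utilitarian welfare, yet every execution loses a factor of $\Omega(\sqrt n)$. Both bounds are asymptotically tight. Our envy-free allocations involve ties and are not Pareto optimal, and we prove that both features are necessary. We also show that, unless P = NP, polynomial-time heuristics lose factors of the same orders against the best allocation that ECE itself can produce.

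## 1 Introduction

How to divide indivisible goods among agents with different preferences is a central question in *fair division* [Amanatidis et al., 2023]. Ideally, the allocation is *envy-free (EF)*, meaning that every agent likes her own bundle at least as much as any other. Since this may be impossible, one often settles for *envy-freeness up to one good (EF1)*, which tolerates envy that disappears when a single good is removed from the envied bundle.

The *envy cycle elimination (ECE)* algorithm of Lipton et al. [2004] always finds an EF1 allocation. It hands out goods one at a time to unenvied agents, and lets agents trade bundles along cycles of envy. Celine and Suksompong [2026] asked how much welfare can be gained through a *heuristic* that selects the good and its recipient in each round. They proved that arbitrary choices can lose a factor of $n^2$ in utilitarian welfare and an unbounded factor in egalitarian welfare, whereas the best choices lose at most $n$ and $2n-1$, respectively. They also gave a greedy heuristic whose utilitarian loss is $\Theta(n)$.

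Some loss is unavoidable, because EF1 alone can cost a factor of $\Theta(\sqrt n)$ in utilitarian welfare [Bei et al., 2021; Barman et al., 2020] and $\Theta(n)$ in egalitarian welfare [Celine et al., 2023]. These lower bounds, however, come from instances in which fairness conflicts with welfare. One might hope for a heuristic that performs well whenever there is no such conflict.

Celine and Suksompong [2026, Example B.2] observed a first obstacle: in a certain three-agent instance, ECE cannot output the best EF1 allocation. Two agents need different goods to be removed from the same bundle, whereas ECE guarantees that one good works for everyone. An envy-free allocation has no such defect. This leads to the question that we study: if an envy-free allocation has high welfare, can some execution of ECE come close to it?

In this paper, we show that the answer is negative. Up to a constant factor, ECE can lose the entire price of EF1 on instances where even envy-freeness costs nothing, or almost nothing.

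### 1.1 Our results

We consider $n$ agents with normalized additive utilities; the model is described in Section 2. Our lower bounds allow the heuristic to know the whole instance and to choose the goods, the agents, and the cycles to eliminate. Table 1 summarizes the results.

In Section 3, we give a four-agent instance with an envy-free allocation such that every execution of ECE leaves some agent worse off. Adding a fifth agent yields an instance that admits an envy-free allocation, although no execution outputs one. In contrast, ECE can output every allocation that is *strictly* envy-free, and every allocation that is both envy-free and Pareto optimal.

In Section 4, we amplify the four-agent example into our main lower bounds. For each $n\ge10$, there is an instance in which an envy-free allocation maximizes the egalitarian welfare and every ECE allocation is worse by a factor of at least $\lfloor (n-6)/4\rfloor$. For utilitarian welfare, we arrange copies of the example along the lines of an affine plane. An envy-free allocation then has welfare $\Omega(\sqrt n)$, within an additive constant of the optimum, while every ECE allocation has welfare $O(1)$.

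In Section 5, we apply the same amplification to a computational obstacle. For each sufficiently large fixed $n$, it is NP-hard to approximate the welfare of the best ECE allocation within a factor of $\Omega(\sqrt n)$ in the utilitarian case and $\Omega(n)$ in the egalitarian case. We then adapt known algorithms for other fairness problems to show that all four lower bounds are asymptotically tight.

**Table 1:** Worst-case ratio between the welfare of a benchmark and the welfare obtained by the best heuristic.

| Benchmark | Heuristics allowed | Utilitarian | Egalitarian |
|---|---|---|---|
| Best strictly EF allocation | All | $1$ | $1$ |
| Best EF and Pareto optimal allocation | All | $1$ | $1$ |
| Best EF allocation | All | $\Theta(\sqrt n)$ | $\Theta(n)$ |
| Best ECE allocation | Polynomial-time, if P ≠ NP | $\Theta(\sqrt n)$ | $\Theta(n)$ |

### 1.2 Further related work

The strengthening of EF1 in which all agents remove the same good from a bundle was studied by Conitzer et al. [2019]. As a step toward a query lower bound, Suksompong [2026, Lemma 4] showed that ECE cannot output a given balanced allocation under suitable non-additive utilities. His proof examines the first time that a bundle grows beyond a certain size, and so does ours. However, we work with additive utilities and must exclude every allocation that is at least as good as the given one.

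Barman et al. [2019] and Bu et al. [2022] studied the approximability of utilitarian welfare subject to EF1. For normalized utilities, the latter authors proved hardness factors of $n^{1/3-\epsilon}$ for variable $n$ and $\Omega(n^{1/7})$ for fixed $n$. From this line of work we take the idea of an agent whose valuable bundle is blocked by the envy of many others. To our knowledge, the approximability of the best ECE allocation has not been considered before.

## 2 Preliminaries

An instance consists of a set $N$ of $n\ge2$ agents, a set $M$ of goods, and a nonnegative additive utility function $u_i$ for each agent, normalized so that $u_i(M)=1$. An *allocation* $\mathcal A=(A_1,\dots,A_n)$ is a partition of $M$. Its *utilitarian welfare* is $\mathrm{UW}(\mathcal A)=\sum_i u_i(A_i)$, and its *egalitarian welfare* is $\mathrm{EW}(\mathcal A)=\min_i u_i(A_i)$.

Agent $i$ *envies* agent $j$ if $u_i(A_i)<u_i(A_j)$. An allocation is *envy-free* if no agent envies another, and *strictly envy-free* if $u_i(A_i)>u_i(A_j)$ whenever $i\ne j$. It is *Pareto optimal* if no allocation makes some agent better off and no agent worse off.

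The ECE algorithm starts with empty bundles and proceeds in *rounds*. In each round, it adds an unallocated good to the bundle of an unenvied agent. Then, as long as there is a cycle of agents each of whom envies the next, it gives every agent on such a cycle the bundle of her successor. An *ECE allocation* is the output of some execution, and a *heuristic* is a rule for making the choices in an execution.

We regard the $n$ bundles as objects that keep their identity while they grow and change hands. The *last good* of a nonempty final bundle is the good added to it last. The following facts are standard.

**Lemma 2.1.** *Consider an execution of ECE with output $\mathcal A$.*

*(a) No agent's utility ever decreases.*

*(b) At the start of a round, every agent values her own bundle at least as much as the bundle that receives a good in that round. In particular, if $g$ is the last good of $A_j$, then $u_i(A_i)\ge u_i(A_j\setminus\{g\})$ for all $i\in N$.*

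*(c) Once agent $i$ has utility $u_i(A_i)$, she keeps her current bundle until the end.*

*Proof.* Adding a good harms nobody, and eliminating a cycle strictly benefits every agent on it. This gives (a) and (c). Part (b) follows from (a) and the fact that the recipient is unenvied. ∎

Our lower bounds use nothing about the algorithm beyond Lemma 2.1. Hence, they also apply to versions of ECE that postpone the elimination of cycles.

Finally, if we *pad* an instance with $r$ agents, we add $r$ new agents and $r$ new goods. Each new agent values each new good at $1/r$ and nothing else, and the old agents do not value the new goods.

## 3 Envy-free allocations that ECE misses

In this section, we show that envy-freeness does not suffice for an allocation to be within reach of ECE.

**Theorem 3.1.**

*(a) There is an instance with four agents and an envy-free allocation $\mathcal X$ such that every ECE allocation gives some agent strictly less utility than $\mathcal X$ does.*

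*(b) There is an instance with five agents that admits an envy-free allocation, but in which no ECE allocation is envy-free.*

Since we will embed the example in larger instances, we prove a more flexible statement.

**Definition 3.2.** A *gadget* of size $\kappa$ consists of $\kappa$ agents and a set $L$ of *local goods*. Each of its agents $i$ has a nonnegative additive *value* function $v_i$ on $L$ and a *target* $x_i>0$, where $v_i(L)\le\kappa x_i$.

- A *solution* is a partition $(X_i)$ of $L$ among these agents such that $v_i(X_i)=x_i\ge v_i(X_j)$ for all $i,j$.
- An instance *contains* the gadget if it includes these agents and goods, and the following holds for some possibly empty set of non-local goods, called the *tokens* of the gadget. For each agent $i$ of the gadget, $u_i$ is proportional to the extension of $v_i$ that gives value $x_i$ to each token and $0$ to all remaining goods. The other agents may have arbitrary utilities.
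- The gadget is a *trap* if, in every ECE allocation of every instance containing it, one of its agents holds one of its tokens or has value below her target.

**Lemma 3.3.** *There is a trap of size $4$ that has a solution.*

*Proof.* The agents are three *specialists* and one *generalist*. The local goods are three *large* goods $\ell_1,\ell_2,\ell_3$ and $36$ *small* goods, with the following values.

| | $\ell_1$ | $\ell_2$ | $\ell_3$ | Each small good | Target |
|---|---|---|---|---|---|
| Specialist 1 | 12 | 0 | 0 | 1 | 12 |
| Specialist 2 | 0 | 12 | 0 | 1 | 12 |
| Specialist 3 | 0 | 0 | 12 | 1 | 12 |
| Generalist | 10 | 10 | 10 | 1 | 30 |

Each agent's total value is at most four times her target. Giving the large goods to the generalist and $12$ small goods to each specialist is a solution.

Now consider an execution of ECE on an instance containing this gadget. Suppose, for contradiction, that at the end all four agents reach their targets and none of them holds a token.

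*Step 1: The generalist ends with all three large goods.* Call the generalist's value for a set of local goods its *weight*. The total weight is $66$, so the specialists together end with weight at most $36$. Each specialist needs her own large good or at least $12$ small goods, so she has weight at least $10$. Hence, each specialist has weight at most $16$. She therefore has at most one large good, and her final value is at most $18$.

If the generalist ends with exactly two large goods, she also has at least $10$ small goods. Without its last good, her bundle still contains some $\ell_p$ and at least $9$ small goods, so specialist $p$ values it at least $21$. If the generalist ends with at most one large good, she has at least $20$ small goods. Without its last good, her bundle is then worth at least $19$ to every specialist. Both cases contradict Lemma 2.1(b).

Thus, the generalist ends with the three large goods, and each specialist ends with exactly $12$ small goods. All four agents have final value exactly equal to their targets. Call the three bundles that end with the specialists the *small bundles*. No other bundle ever contains a small good.

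*Step 2: Some small bundle is completed early.* Let $r$ be the round in which the generalist's final bundle receives its second large good, and let $\ell_p$ be its first large good. By Lemma 2.1(b), specialist $p$ has value at least $12$ at the start of round $r$. By Lemma 2.1(c), she already holds the bundle that she ends with. This bundle contains neither a token nor a large good, so it already contains its $12$ small goods. Let $r'<r$ be the round in which it received the twelfth.

*Step 3: That completion is impossible.* At the start of round $r'$, the receiving bundle contains $11$ small goods. By Lemma 2.1(b), all four agents have value at least $11$ at this moment.

None of them holds a token at this moment: such an agent would already have her final value, and would keep the token by Lemma 2.1(c). For the same reason, no specialist holds her own large good. Each specialist therefore holds small goods, which means that the three specialists hold the three small bundles.

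Consequently, the generalist holds no small good and no token. Since $r'<r$, she holds at most one large good. Her value is then at most $10$, a contradiction. ∎

We can now prove Theorem 3.1.

*Proof of Theorem 3.1.* For (a), take the gadget of Lemma 3.3 with no further agents or goods, and let $\mathcal X$ be its solution.

For (b), add one token, and one agent who values only this token. Giving her the token extends the solution to an envy-free allocation. Conversely, in any envy-free allocation she must hold the token, so each of the other four agents must reach her target without it. Since the gadget is a trap, this is not an ECE allocation. ∎

In the solution above, each specialist is indifferent between her own bundle and the generalist's. Moreover, trading $\ell_p$ for the bundle of specialist $p$ is a Pareto improvement. The next proposition shows that neither feature can be removed.

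**Proposition 3.4.** *An allocation $\mathcal X$ is an ECE allocation if (a) it is strictly envy-free, or (b) it is envy-free and Pareto optimal.*

*Proof.* (a) Label the bundles $B_1,\dots,B_n$. We maintain $B_j\subseteq X_j$ for all $j$, regardless of who holds $B_j$. Call agent $j$ *settled* if she holds $B_j$ and $B_j=X_j$. A settled agent envies nobody, so she remains settled.

Suppose that some agent is unsettled after all cycles have been eliminated. By acyclicity, some unsettled agent is not envied by any unsettled agent, and is therefore unenvied. Let $B_j$ be her bundle. If $B_j=X_j$, then she is not agent $j$, so agent $j$ holds a subset of some $X_k$ with $k\ne j$ and envies her. This is impossible. Hence, we can add a good from $X_j\setminus B_j$ to $B_j$. The process ends only when all agents are settled.

(b) We maintain that each agent $i$ holds a set $B_i\subseteq X_i$. No envy cycle can arise. Indeed, if there were one, each agent $i$ on it could replace the part $B_i$ of $X_i$ by the set held by her successor, which would be a Pareto improvement of $\mathcal X$.

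Agents with $B_i=X_i$ envy nobody. Hence, as long as other agents exist, acyclicity implies that one of them is unenvied. We give this agent $i$ a good from $X_i\setminus B_i$. ∎

## 4 Welfare gaps

A trap only forces one agent to miss her target, possibly by very little. In this section, we turn this small shortfall into a large loss for other agents, using the following observation.

**Lemma 4.1.** *Suppose that in an ECE allocation, no agent of a certain trap holds any of its tokens. Then each of these tokens is the last good of its bundle.*

*Proof.* Some agent of the trap has value below her target, so she strictly prefers any single token to her whole bundle. The claim follows from Lemma 2.1(b). ∎

We describe our constructions for an arbitrary gadget, as they will be used again in Section 5.

### 4.1 Egalitarian welfare

**Theorem 4.2.** *For every $n\ge10$, there is an instance in which an envy-free allocation has the maximum egalitarian welfare, namely $1/5$, while every ECE allocation has egalitarian welfare at most $1/(5\lfloor(n-6)/4\rfloor)$.*

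Let $G$ be a gadget of size $\kappa$, let $n\ge2\kappa+2$, and set $t=\lfloor(n-\kappa-2)/\kappa\rfloor$. The instance $\mathcal E(G,n)$ consists of the following parts, where all unspecified utilities are $0$.

- There are $t$ disjoint copies of $G$. The $j$-th copy has a single token $g_j$.
- There are $\kappa+1$ *anchors* and $\kappa+1$ *anchor goods*. Each anchor values each anchor good at $1/(\kappa+1)$.
- There is one *collector*. She values each of the first $\kappa$ anchor goods at $1/(\kappa+1)$, and each of $g_1,\dots,g_t$ at $1/((\kappa+1)t)$.
- The instance is padded to $n$ agents. This requires fewer than $\kappa$ padding agents.

If $G$ has a solution, the *natural allocation* uses it in every copy, gives all tokens to the collector, and gives one anchor good to each anchor and one padding good to each padding agent.

**Lemma 4.3.** *The following hold for $\mathcal E(G,n)$.*

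*(a) If $G$ has a solution, then the natural allocation is envy-free and has the maximum egalitarian welfare, namely $1/(\kappa+1)$.*

*(b) If $G$ is a trap, then every ECE allocation has egalitarian welfare at most $1/((\kappa+1)t)$.*

*Proof.* (a) An agent $i$ in a copy of $G$ has value $x_i$. She values the collector's bundle at $x_i$, the bundles in her own copy at most $x_i$, and all other bundles at $0$. Her utility is $x_i/(v_i(L)+x_i)\ge1/(\kappa+1)$.

The collector and the anchors have utility $1/(\kappa+1)$ and value no bundle more highly. The padding agents envy nobody and have utility greater than $1/(\kappa+1)$. Finally, in any allocation, some anchor has at most one anchor good, so the egalitarian welfare cannot be higher.

(b) Consider an ECE allocation with positive egalitarian welfare. The anchors must hold all the anchor goods. If the collector holds $g_j$, then no agent in the $j$-th copy holds its token, so $g_j$ is the collector's last good by Lemma 4.1. Hence, she holds at most one token, and her utility is at most $1/((\kappa+1)t)$. ∎

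*Proof of Theorem 4.2.* Apply Lemma 4.3 to the gadget of Lemma 3.3, for which $\kappa=4$. ∎

### 4.2 Utilitarian welfare

**Theorem 4.4.** *Let $n\ge38$, and let $q=\Theta(\sqrt n)$ be the largest prime with $9q^2+q\le n$. There is an instance with $n$ agents in which the maximum utilitarian welfare is at most $q+35$, some envy-free allocation has utilitarian welfare at least $q$, and every ECE allocation has utilitarian welfare at most $39$.*

The estimate $q=\Theta(\sqrt n)$ follows from Bertrand's postulate.

The previous construction does not suffice here, because its gadget agents already contribute $\Omega(n)$ to the welfare. We dilute their utilities by giving each gadget many tokens. This allows ECE to rescue many of the traps, so we must ensure that the remaining ones still block almost all valuable goods. For this, we use a standard expansion property of points and lines.

For a prime $q$, call the elements of $\mathbb F_q^2$ *points*, the sets $\{a\}\times\mathbb F_q$ *columns*, and the $q^2$ sets $\{(a,sa+c):a\in\mathbb F_q\}$ with $s,c\in\mathbb F_q$ *lines*. Each line meets each column exactly once.

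**Lemma 4.5.** *Any set of at least $q^2/3$ lines covers all but at most $3q$ points.*

*Proof.* Let $U$ be the set of uncovered points, and assume that it is nonempty. Let $Z$ be the number of points of $U$ on a line chosen uniformly from all $q^2$ lines. A given point lies on this line with probability $1/q$, and two distinct points both do so with probability $1/q^2$ or $0$. Hence, $\operatorname{Var}Z\le\mathbb EZ=|U|/q$. By Chebyshev's inequality,
$$\frac13\le\Pr[Z=0]\le\frac{\operatorname{Var}Z}{(\mathbb EZ)^2}\le\frac q{|U|}. \qquad ∎$$

Let a *filler* be a gadget of size one with no local goods. Its agent values only her tokens, so a filler is a trap.

Given a gadget $G$ of size $\kappa$, let $q$ be the largest prime with $(2\kappa+1)q^2+q\le n$, where $n$ is large enough for such a prime to exist. The instance $\mathcal U(G,n)$ consists of the following parts.

- Each of the $q^2$ points is a good, and there are $q^2$ additional *filler goods*.
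- Each column has a *collector*, who values each point in that column at $1/q$ and nothing else.
- Each line has three *units*: two copies of $G$ and one filler. Different units have disjoint agents and local goods. The tokens of a unit are the $q$ points on its line together with all $q^2$ filler goods.
- The instance is padded to $n$ agents.

If $G$ has a solution, the *natural allocation* uses it in every copy, gives each collector her column, and gives one filler good to each filler and one padding good to each padding agent.

**Lemma 4.6.** *The following hold for $\mathcal U(G,n)$.*

*(a) In every allocation, the agents other than the collectors have total utility at most $2\kappa^2+3$.*

*(b) If $G$ has a solution, then the natural allocation is envy-free and has utilitarian welfare at least $q$.*

*(c) If $G$ is a trap, then every ECE allocation has utilitarian welfare at most $2\kappa^2+7$.*

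*Proof.* (a) Each agent in a unit has more than $q^2$ tokens. Her utility is therefore at most $1/q^2$ for each token, and at most $\kappa/q^2$ for all her local goods together.

There are $2q^2$ points and filler goods, so these contribute at most $2$ to the agents in units. There are $2\kappa q^2$ agents in copies of $G$, so the local goods contribute at most $2\kappa^2$. The padding agents have total utility at most $1$.

(b) Each of the $q$ collectors has utility $1$ and envies nobody, and neither does any padding agent. Each agent in a unit has value equal to her target. She values the bundles in her own unit at most this much. Every other bundle contains none of her local goods and at most one of her tokens, because her line meets each column once. Hence, she envies nobody.

(c) Fix an ECE allocation. There are $3q^2$ units but only $2q^2$ points and filler goods. Thus, in at least $q^2$ units, no agent holds a token. These units belong to at least $q^2/3$ different lines.

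All units are traps, so by Lemma 4.1, every point on one of these lines is the last good of its bundle. By Lemma 4.5, at most $3q$ points are not last goods. The $q$ collectors together hold at most $q$ last goods, and therefore at most $4q$ points. Their total utility is at most $4$, and the claim follows from (a). ∎

*Proof of Theorem 4.4.* Apply Lemma 4.6 to the gadget of Lemma 3.3. With $\kappa=4$, part (a) bounds the maximum utilitarian welfare by $q+35$, and parts (b) and (c) give the other two claims. ∎

Through Lemma 2.1(c), the proof of Lemma 3.3 relies on the fact that ECE trades bundles only along cycles of strict envy. The following example shows that if the benchmark may contain an arbitrarily small amount of envy, this restriction is not needed.

**Example 4.7.** Let $\epsilon>0$. Consider the gadget with one agent, one local good of value $1$, and target $1+\epsilon$. It is trivially a trap. In either construction, give each such agent her local good, and allocate the other goods as in the natural allocation. The result is EF1, and no agent values another bundle at more than $1+\epsilon$ times her own.

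In $\mathcal E(G,n)$, this allocation has egalitarian welfare $1/(2+\epsilon)$, compared to at most $1/(2(n-3))$ for ECE. In $\mathcal U(G,n)$, it has utilitarian welfare at least $q$, compared to at most $9$ for ECE. These bounds do not use Lemma 2.1(c), so they persist even if indifferent agents are allowed to take part in trades.

## 5 Polynomial-time heuristics

So far, we have compared ECE with allocations that it cannot produce. We now show that efficient heuristics can be just as far from allocations that it can produce. All heuristics in this section are deterministic, and utilities are rational numbers given in binary.

### 5.1 Lower bounds

**Theorem 5.1.** *Assume that P ≠ NP.*

*(a) For every fixed $n\ge8$, no polynomial-time heuristic approximates the maximum egalitarian welfare of an ECE allocation within a factor smaller than $\lfloor n/2\rfloor-2$.*

*(b) There is an absolute constant $c>0$ such that for every sufficiently large fixed $n$, no polynomial-time heuristic approximates the maximum utilitarian welfare of an ECE allocation within a factor of $c\sqrt n$.*

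*Proof.* We reduce from the NP-complete problem Partition [Karp, 1972]: given positive integers $a_1,\dots,a_s$ with sum $2x$, decide whether some of them sum to $x$. Let $G$ be the gadget with two agents and $s$ local goods, in which both agents value the $j$-th good at $a_j$ and have target $x$. The instances $\mathcal E(G,n)$ and $\mathcal U(G,n)$ can be constructed in polynomial time.

If the answer is no, the two agents cannot both reach their targets without a token, so $G$ is a trap.

If the answer is yes, then $G$ has a solution. We claim that both natural allocations are Pareto optimal. Consider an allocation that is at least as good for every agent.

- In $\mathcal E(G,n)$, each anchor must hold exactly one anchor good, so the collector must hold all tokens.
- In $\mathcal U(G,n)$, each collector must hold her whole column, so each filler must hold exactly one filler good.

In both cases, each padding agent holds exactly one padding good, and the agents in copies of $G$ hold no tokens. The two agents of a copy then have total value at most $2x$, so each has exactly $x$. Hence, no agent is better off, which proves the claim. Since the natural allocations are also envy-free, they are ECE allocations by Proposition 3.4(b).

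By Lemma 4.3, the maximum egalitarian welfare of an ECE allocation in $\mathcal E(G,n)$ is $1/3$ if the answer is yes, and at most $1/(3t)$ otherwise, where $t=\lfloor n/2\rfloor-2$. By Lemma 4.6, the maximum utilitarian welfare of an ECE allocation in $\mathcal U(G,n)$ is at least $q=\Theta(\sqrt n)$ if the answer is yes, and at most $15$ otherwise. A heuristic with approximation factor smaller than $t$ or $q/15$, respectively, would therefore decide Partition. ∎

### 5.2 Upper bounds

It remains to check that our lower bounds have the right order. For egalitarian welfare, we use the matching approach of Chaudhury et al. [2021]. For utilitarian welfare, we follow Barman et al. [2020] in arranging that the bundles of an optimal allocation are split among few agents. Their algorithm returns goods to the pool, which ECE cannot do, so we include a proof.

**Proposition 5.2.** *There are polynomial-time heuristics that obtain (a) at least $1/(2n-1)$ times the maximum egalitarian welfare, and (b) at least $1/\sqrt{10n}$ times the maximum utilitarian welfare, where the maxima are over all allocations.*

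*Proof.* In both parts, we use the fact that an agent with an empty bundle is unenvied and lies on no cycle.

(a) Let $\mathcal Y$ maximize the egalitarian welfare. We may assume that $\mathrm{EW}(\mathcal Y)>0$. Let $r_i$ be agent $i$'s utility for the goods other than her $n-1$ favorites. Summing Lemma 2.1(b) over the bundles shows that every ECE allocation gives her utility at least $r_i/n$.

Using a max-min matching, compute distinct goods $h_1,\dots,h_n$ that maximize
$$\lambda=\min_{i\in N}\max\{u_i(h_i),\,r_i/n\}.$$
Give $h_i$ to agent $i$ in round $i$, and continue arbitrarily. The resulting egalitarian welfare is at least $\lambda$.

If $y_i$ is agent $i$'s favorite good in $Y_i$, then
$$u_i(Y_i)\le(n-1)u_i(y_i)+r_i\le(2n-1)\max\{u_i(y_i),\,r_i/n\}.$$
The goods $y_i$ are distinct, so $\mathrm{EW}(\mathcal Y)\le(2n-1)\lambda$.

(b) Let $\mathcal Y$ give each good to an agent who values it most. Write $w_i=u_i(Y_i)\le1$ and $W=\sum_iw_i$. We compute two executions and follow the better one.

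The first uses *round-robin*, in which the agents repeatedly pick their favorite remaining goods in a fixed order. The agent in position $k$ receives at least the total utility of her $k$-th, $(n+k)$-th, … favorite goods. Summed over the $n$ cyclic shifts of the order, her utility is thus at least $1$. Hence, one shift yields utilitarian welfare at least $1$ (cf. Bei et al. [2021]). Every round-robin allocation is produced by ECE when the picks are replayed in reverse order [Celine and Suksompong, 2026, Lemma 3.4].

The second execution first gives each agent $i$ with $Y_i\ne\emptyset$ her favorite good in $Y_i$. Call the unallocated part of $Y_i$ *pile $i$*. In each later round, take any unenvied agent. If her bundle is not attached to a nonempty pile, attach it to a nonempty pile with the fewest attached bundles. Then add to her bundle a good from its pile.

Renumber the agents so that the piles become empty in the order $n,n-1,\dots,1$. While pile $k$ is nonempty, at least $k$ piles are nonempty, so a bundle that joins pile $k$ finds at most $(n-1)/k$ bundles there. No bundle leaves a nonempty pile. Therefore, at most $2n/k$ bundles ever draw from pile $k$.

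Let $z_k$ be the final utility of agent $k$. She values each single good in $Y_k$ at most $z_k$. By Lemma 2.1(b), she then values the intersection of $Y_k$ with any final bundle at most $2z_k$. It follows that $w_k\le z_k+4nz_k/k\le5nz_k/k$. Consequently,
$$\sum_kz_k\ge\frac1{5n}\sum_kkw_k\ge\frac1{5n}\sum_kw_k\sum_{j\le k}w_j\ge\frac{W^2}{10n}.$$
The better execution has utilitarian welfare at least $\max\{1,W^2/(10n)\}\ge W/\sqrt{10n}$. ∎

Every benchmark in Table 1 has at most the maximum welfare. Hence, Proposition 5.2 matches Theorems 4.2, 4.4, and 5.1 up to constant factors.

## 6 Conclusion

In this paper, we have determined, up to constant factors, how far the ECE algorithm can fall behind envy-free allocations under normalized additive utilities. The gaps are $\Theta(\sqrt n)$ for utilitarian welfare and $\Theta(n)$ for egalitarian welfare, the same orders as the prices of EF1. Unless P = NP, these are also the best approximation factors that polynomial-time heuristics can achieve against the best ECE allocation. Thus, in the worst case, neither benchmark admits an asymptotically better guarantee than the unconstrained optimum does.

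We leave the exact constants open, as well as the smallest number of agents for which Theorem 3.1(a) holds. It fails for two agents: any Pareto improvement of an envy-free allocation is then still envy-free, so Proposition 3.4(b) applies. The case of three agents is unresolved. It would also be interesting to know whether polynomial gaps persist when the utilities have no ties and the benchmark is the best allocation that is envy-free up to *any* good.
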